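\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbf A}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bS}{\mathbf\Sigma}
\newcommand{\bL}{\mathbf\Lambda}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm T}
\newcommand{\F}{\mathrm F}
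\newcommand{\nA}{\|\bA\|_\F^2}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\title{A single convergence estimate for the\\ doubly stochastic block Gauss--Seidel algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the convergence theorems of Du and Sun for the doubly
stochastic block Gauss--Seidel algorithm. Their three mean-square bounds, one for
the error and two for the residual, turn out to be one bound written in differently
scaled singular vector coordinates. We prove that bound directly, with no auxiliary
lemma, no rank assumption and no case distinction. All the original rates and step
size ranges are recovered exactly, and the error bound extends to rank deficient
systems as a bound on the distance to the solution set.
\end{abstract}

\section{Introduction}

Many randomized methods for the linear system
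\begin{equation}\label{lineq}
\bA\bx=\bb,\qquad \bA\in\R^{m\times n},\qquad \bb\in\R^m,
\end{equation}
build each update from a small sample of $\bA$. The sample may be a row \cite{SV},
a column \cite{LL}, or an entry \cite{RHRL}. The doubly stochastic block
Gauss--Seidel (DSBGS) algorithm of Du and Sun \cite{DS} samples a block and so
contains all three methods. The main result of \cite{DS} is exponential convergence
in mean square for consistent systems. It consists of an error bound for matrices of
full column rank \cite[Theorem 8]{DS} and two residual bounds for matrices of any
rank \cite[Theorem 11]{DS}, one for column blocks of width one and one for the
remaining partitions.

The analyses known to us treat the error and the residual separately. This is so for
the entrywise method \cite[\S\S2.3--2.4]{RHRL} and for DSBGS \cite{DS}, where each
of the three bounds has its own second-moment estimate and its own induction. More
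general sampling schemes were studied later by Du and Sun \cite{DS2} and by Han and
Xie \cite{HX}, and the separation persists there. To obtain the DSBGS bounds from
\cite{HX}, one applies two theorems \cite[Theorems 4.5 and 4.10]{HX} and then still
has to estimate the expected matrix that appears in each.

{\it Main contributions}. We show that the separation is unnecessary. In singular
vector coordinates, the error and the residual differ by a diagonal scaling. The
mean update is diagonal too, so it is unaffected by the scaling, and the scaling
enters the second-moment bound only through one number $\theta$. A single
three-step computation (Theorem \ref{main}) therefore gives all three bounds, by
substituting three values of $\theta$ (Corollary \ref{cor}). For completeness we
also prove the two bounds of \cite{DS} on the expected iterates (Theorem \ref{mean}).

The tools are familiar. As in \cite{RHRL,DS}, we expand a square and take
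expectations. Singular vector coordinates were used to follow the expected error in
\cite{St,ZL} and \cite[Theorem 3.3]{HX}. A weighted norm unifies row and column
methods in \cite{GR}; there the weight determines the algorithm, whereas here it
belongs only to the analysis. Leaving the weight free in a mean-square recursion is
a standard device in adaptive filtering \cite{AS}. What we add is the choice of
weights under which the three DSBGS bounds become the same statement.

{\it Organization of this paper}. Section 2 recalls the algorithm and contains the
proofs. Section 3 gives a family of examples in which the step size range is sharp,
and Section 4 concludes.

{\it Notation}. We assume $\bA\ne\mathbf 0$ and fix a compact singular value
decomposition
\[
\bA=\bU\bS\bV^\T,\qquad \bS=\operatorname{diag}(\sigma_1,\dots,\sigma_r),\qquad
\sigma_1\ge\dots\ge\sigma_r>0,
\]
where $\bU\in\R^{m\times r}$ and $\bV\in\R^{n\times r}$ have orthonormal columns.
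The Euclidean and spectral norms are written $\|\cdot\|_2$, the Frobenius norm
$\|\cdot\|_\F$, the identity matrix $\bI$, and the pseudoinverse
$\bA^\dag=\bV\bS^{-1}\bU^\T$. Index sets in subscripts select subvectors and
submatrices, and a colon selects all indices.

\section{The doubly stochastic block Gauss--Seidel algorithm}

Partition the row indices into nonempty sets $\cI_1,\dots,\cI_s$ and the column
indices into nonempty sets $\cJ_1,\dots,\cJ_t$. Let $\cP$ consist of the pairs
$(\cI_i,\cJ_j)$ with $\bA_{\cI_i,\cJ_j}\ne\mathbf 0$; zero blocks are never sampled.

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1:} DSBGS \cite{DS}\\
\midrule
Input: a step size $\alpha>0$ and any $\bx^0\in\R^n$\\
{\bf for} $k=1,2,\dots$ {\bf do}\\
\qquad Draw $(\cI,\cJ)\in\cP$, independently of the past, with probability
$\|\bA_{\cI,\cJ}\|_\F^2/\nA$\\[1mm]
\qquad $\bx^k=\bx^{k-1}-\alpha\bG(\bA\bx^{k-1}-\bb)$, \quad where \
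$\displaystyle\bG=\frac{\bI_{:,\cJ}(\bA_{\cI,\cJ})^\T(\bI_{:,\cI})^\T}
{\|\bA_{\cI,\cJ}\|_\F^2}$\\
\bottomrule
\end{tabular}
\end{center}

The sampling weights cancel the denominator of $\bG$, and the blocks tile $\bA$.
Hence
\begin{equation}\label{EG}
\E[\bG]=\bA^\T/\nA .
\end{equation}
We measure the error from the least squares solution nearest to $\bx^0$:
\[
\bx_\star^0=(\bI-\bA^\dag\bA)\bx^0+\bA^\dag\bb,\qquad \be^k=\bx^k-\bx_\star^0 .
\]

\subsection{Convergence of the expected iterates}

This subsection is not needed for the mean-square bounds.

\begin{theorem}\label{mean}
Let $\bb$ be arbitrary, let $\bx_\star$ satisfy $\bA^\T\bA\bx_\star=\bA^\T\bb$, and
put $\delta=\max_{1\le i\le r}\bigl|1-\alpha\sigma_i^2/\nA\bigr|$. Then
\[
\|\E[\bx^k-\bx_\star^0]\|_2\le\delta^k\|\bx^0-\bx_\star^0\|_2,\qquad
\|\E[\bA\bx^k-\bA\bx_\star]\|_2\le\delta^k\|\bA\bx^0-\bA\bx_\star\|_2 .
\]
\end{theorem}

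\begin{proof}
By \eqref{EG} and $\bA^\T\bb=\bA^\T\bA\bx_\star^0$, we have
$\E[\be^k]=(\bI-\alpha\bV\bS^2\bV^\T/\nA)\,\E[\be^{k-1}]$. The vector
$\be^0=\bA^\dag(\bA\bx^0-\bb)$ has the form $\bV\bz$. With
$\bL=\bI-\alpha\bS^2/\nA$ we get
\[
\E[\be^k]=\bV\bL^k\bz,\qquad \E[\bA\be^k]=\bU\bL^k\bS\bz .
\]
Now use $\|\bL\|_2=\delta$, $\|\bz\|_2=\|\be^0\|_2$,
$\|\bS\bz\|_2=\|\bA\be^0\|_2$ and $\bA\bx_\star=\bA\bx_\star^0$.
\end{proof}

\begin{remark}
Theorem \ref{mean} contains \cite[Theorems 2 and 5]{DS}, and its proof is the usual
one. The first bound was extended to inconsistent systems in \cite[Theorem 2]{DS2}.
\end{remark}

\subsection{Mean-square convergence of the error and the residual}

As in \cite{DS}, the bounds involve
\[
\beta=\max_{(\cI,\cJ)\in\cP}\frac{\|\bA_{\cI,\cJ}\|_2^2}{\|\bA_{\cI,\cJ}\|_\F^2}.
\]
In the next theorem, $\bD=\bI$ corresponds to the error and $\bD=\bS/\sigma_r$ to
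the residual.

\begin{theorem}\label{main}
Suppose that \eqref{lineq} is consistent. Let $\bW=\bD\bV^\T$, where $\bD$ is an
$r\times r$ diagonal matrix with diagonal entries at least $1$, and let
$\theta\ge\sum_{j=1}^t\|\bW_{:,\cJ_j}\|_2^2$. If $0<\alpha<2/(\theta\beta)$, then
\[
\E[\|\bW\be^k\|_2^2]\le q^k\,\|\bW\be^0\|_2^2,\qquad
q=1-\frac{(2\alpha-\theta\beta\alpha^2)\sigma_r^2}{\nA}.
\]
\end{theorem}

\begin{proof}
Fix $\bx^{k-1}$, so that expectations are over the $k$th draw. Put
$\by=\bW\be^{k-1}$ and $\bu=\bA\bx^{k-1}-\bb$; then
$\bW\be^k=\by-\alpha\bW\bG\bu$. By consistency,
$\bu=\bA\be^{k-1}=\bU\bS\bD^{-1}\by$. Since diagonal matrices commute and
$\|\bD^{-1}\|_2\le1$,
\begin{equation}\label{diag}
\bW\bA^\T\bu=\bS^2\by,\qquad \|\bu\|_2\le\|\bS\by\|_2 .
\end{equation}
Submultiplicativity of the norm bounds the second moment by a sum over column
blocks times a sum over row blocks:
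\begin{equation}\label{second}
\begin{aligned}
\E[\|\bW\bG\bu\|_2^2]
&=\sum_{(\cI,\cJ)\in\cP}
\frac{\|\bW_{:,\cJ}(\bA_{\cI,\cJ})^\T\bu_\cI\|_2^2}{\nA\,\|\bA_{\cI,\cJ}\|_\F^2}\\
&\le\frac{\beta}{\nA}\sum_{j=1}^t\|\bW_{:,\cJ_j}\|_2^2\sum_{i=1}^s\|\bu_{\cI_i}\|_2^2
\le\frac{\theta\beta}{\nA}\|\bu\|_2^2 .
\end{aligned}
\end{equation}
Expanding the square and using \eqref{EG}--\eqref{second}, we obtain
\begin{equation}\label{step}
\begin{aligned}
\E[\|\by-\alpha\bW\bG\bu\|_2^2]
&=\|\by\|_2^2-\frac{2\alpha}{\nA}\|\bS\by\|_2^2+\alpha^2\,\E[\|\bW\bG\bu\|_2^2]\\
&\le\|\by\|_2^2-\frac{2\alpha-\theta\beta\alpha^2}{\nA}\|\bS\by\|_2^2
\le q\,\|\by\|_2^2,
\end{aligned}
\end{equation}
because $2\alpha-\theta\beta\alpha^2>0$ and $\sigma_i\ge\sigma_r$. This holds for
every $\bx^{k-1}\in\R^n$, so in particular $q\ge0$. Averaging over $\bx^{k-1}$ and
inducting on $k$ completes the proof.
\end{proof}

The bounds of Du and Sun now follow by substitution.

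\begin{corollary}\label{cor}
Suppose that \eqref{lineq} is consistent, with solution set $\cX$, and put
$\rho=\max_{1\le j\le t}\|\bA_{:,\cJ_j}\|_2^2$. The following hold for every rank
and all partitions.
\begin{enumerate}
\item[\rm(a)] If $0<\alpha<2/(t\beta)$, then
\[
\E[\dist(\bx^k,\cX)^2]\le
\left(1-\frac{(2\alpha-t\beta\alpha^2)\sigma_r^2}{\nA}\right)^k\dist(\bx^0,\cX)^2 .
\]
If $\bA$ has full column rank, then $r=n$ and
$\dist(\bx,\cX)=\|\bx-\bA^\dag\bb\|_2$.
\item[\rm(b)] If $0<\alpha<2\sigma_r^2/(\beta\nA)$, then
\[
\E[\|\bA\bx^k-\bb\|_2^2]\le
\left(1+\beta\alpha^2-\frac{2\alpha\sigma_r^2}{\nA}\right)^k\|\bA\bx^0-\bb\|_2^2 .
\]
\item[\rm(c)] If $0<\alpha<2\sigma_r^2/(t\rho\beta)$, then
\[
\E[\|\bA\bx^k-\bb\|_2^2]\le
\left(1-\frac{2\alpha\sigma_r^2-t\rho\beta\alpha^2}{\nA}\right)^k\|\bA\bx^0-\bb\|_2^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\bD=\bI$. Since $\cX=\bx_\star^0+\ker\bV^\T$, we have
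$\|\bW\be^k\|_2=\dist(\bx^k,\cX)$. Since $\|\bW\|_2=1$, we may take $\theta=t$.

For (b) and (c), take $\bD=\bS/\sigma_r$, so that $\bA=\sigma_r\bU\bW$. Then
$\|\bW\be^k\|_2=\|\bA\bx^k-\bb\|_2/\sigma_r$ and
$\|\bW_{:,\cJ}\|_2=\|\bA_{:,\cJ}\|_2/\sigma_r$. Both $\nA$ and $t\rho$ are upper
bounds for $\sum_j\|\bA_{:,\cJ_j}\|_2^2$. Take $\theta=\nA/\sigma_r^2$ for (b) and
$\theta=t\rho/\sigma_r^2$ for (c).
\end{proof}

\begin{remark}
Part (a) with $r=n$ is \cite[Theorem 8]{DS}. Part (b) with $t=n$ and part (c) with
$t<n$ are the two halves of \cite[Theorem 11]{DS}. Together with Theorem
\ref{mean}, this proves every theorem of \cite{DS}. The entrywise cases of (a) and
(b) go back to \cite[Theorems 1 and 2]{RHRL}, and the Kaczmarz case of (a) to
\cite{SV}.
\end{remark}

\begin{remark}
The two extensions indicated in \cite[Remarks 10 and 13]{DS} need no further
estimate. If $t=1$, then $\be^0$ and all updates lie in $\range(\bV)$. Hence
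$\dist(\bx^k,\cX)=\|\bx^k-\bx_\star^0\|_2$ in (a). If $s=1$ and $\bx_\star$ solves
the normal equations, then $\bG\bb=\bG\bA\bx_\star$ for every draw. The iterates
are then those of the consistent system $\bA\bx=\bA\bx_\star$, so (b) and (c) hold
for inconsistent systems with $\bA\bx_\star$ in place of $\bb$.
\end{remark}

\begin{remark}\label{rank}
In (a) one may replace $t$ by $\min\{t,r\}$, because
$\sum_j\|(\bV^\T)_{:,\cJ_j}\|_2^2\le\|\bV\|_\F^2=r$. The use of the distance to the
solution set to handle nonunique solutions is well established; see \cite{LL}, and
compare the treatment of linear inequalities in \cite[\S3]{RHRL}.
\end{remark}

\section{A sharpness example}

Numerical experiments with DSBGS can be found in \cite[\S3]{DS}. We give instead a
case that can be computed exactly. Let $s=m$ and $t=n$, let $\bA$ have no zero
entry, and let \eqref{lineq} be consistent. Then $\beta=1$. Take $\bD=\bI$ and
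$\theta=r$. Every block is a nonzero scalar, so \eqref{diag} and \eqref{second}
hold with equality. The first line of \eqref{step} becomes, for every $\alpha>0$,
\[
\E[\dist(\bx^k,\cX)^2\mid\bx^{k-1}]
=\dist(\bx^{k-1},\cX)^2-\frac{2\alpha-r\alpha^2}{\nA}\,\|\bA\bx^{k-1}-\bb\|_2^2 .
\]
For $r=n$ this identity is implicit in the proof of \cite[Theorem 1]{RHRL}. It
shows that $\E[\dist(\bx^k,\cX)^2]$ is nondecreasing when $\alpha\ge2/r$. By Remark
\ref{rank}, the same quantity decays exponentially when $0<\alpha<2/r$. Thus, for
any $\bx^0\notin\cX$, the distance tends to zero in mean square if and only if
$0<\alpha<2/r$.

\section{Concluding remarks}

The mean-square theory of DSBGS in \cite{DS} reduces to the step size condition
$\alpha<2/(\theta\beta)$ and the factor
$1-(2\alpha-\theta\beta\alpha^2)\sigma_r^2/\nA$. Its three bounds are the cases
$\theta=t$, $\theta=\nA/\sigma_r^2$ and $\theta=t\rho/\sigma_r^2$. The sampling rule
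enters the proof only through \eqref{EG} and \eqref{second}, so for another rule
satisfying \eqref{EG}, only the estimate \eqref{second} would have to be redone.

\end{document}
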